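# The Exponential Cost of Memory in Learning Nonlinear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of the state equation $h_t=\phi(A_1h_{t-1}+\dots+A_mh_{t-m})+w_t$ in $\mathbb R^n$ from one trajectory. The slopes of $\phi$ are bounded away from zero, the system is contractive, and the noise is bounded and excites every direction. If $\phi$ is linear, or if $m=1$, polynomially many samples suffice. We show that for *every* nonlinear $\phi$, with suitable constant bounds on the noise, the minimax trajectory length for accuracy $\varepsilon$ is
$$\varepsilon^{-2}\big(1+\sqrt{n/m}\big)^{\Theta(m)}.$$
This is $n^{\Theta(m)}$ for large $n$, and $\exp(\Theta(\sqrt{mn}))$ for $n\le m$. Gradient descent attains the exponent for smooth activations. The lower bound uses i.i.d. noise when $n\ge m$ and martingale noise otherwise. We also show that, up to logarithms in the exponent, the same loss of excitation occurs in stable leaky ReLU systems driven by independent random signs.

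## 1 Introduction

Many dynamical systems have memory, so that the next state depends on several earlier ones. Autoregressive models are the standard description of such systems in control and time series analysis. In this paper we ask how long a trajectory is needed to identify the nonlinear autoregression
$$h_t=\phi(A_1h_{t-1}+\dots+A_mh_{t-m})+w_t. \tag{1.1}$$
Here $h_t\in\mathbb R^n$ is the state, $\phi$ is a known entrywise activation, $w_t$ is noise, and the matrices $A_i$ are unknown.

Two special cases are well understood. For $m=1$ and activations with slope bounded below, Sattar and Oymak [1] proved that gradient descent needs $\tilde O(n)$ samples; see also [2–4]. For linear $\phi$, polynomial guarantees hold at every order [5, 6]. Sattar and Oymak [1, §2.2] propose (1.1), which they call the nonlinear ARX form, as a further application of their framework. They reduce their one-point convexity hypothesis to a lower bound on the covariance of the $m$ stacked states, and leave that bound unverified. We determine the best possible bound and find that it is exponentially small.

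**Contributions:**

- **Every nonlinearity is hard:** For each nonlinear activation, we construct contractive, fully excited systems that no estimator can learn from fewer than $\varepsilon^{-2}(1+\sqrt{n/m})^{cm}$ samples.
- **A matching upper bound:** We prove a sharp excitation inequality for arbitrary bounded signals with nondegenerate innovations. It yields guarantees for gradient methods with the same exponent, up to a constant.
- **Applications:** For leaky ReLU systems, replacing Gaussian excitation by binary excitation can cost an exponential factor in any error bound that is proportional to the noise level.

**Organization:** §2 sets up the problem. §3 bounds the excitation from below and §4 shows that this bound is attained. §5 states the learning results and §6 treats binary excitation. §7 discusses earlier work and §8 concludes. Complete proofs are in Appendices A and B.

**Notations:** Coordinates of the state are called neurons. All sequences vanish at times $t\le0$, and $L$ is the lag operator, $(Ly)_t=y_{t-1}$. For a polynomial, $\|\cdot\|_{\ell_1}$ is the sum of the absolute values of its coefficients. The constants $c,C_0>0$ are absolute, while $C$ may depend on the parameters $\gamma,\rho,\sigma,\nu$ below. Both $c$ and $C$ may change between lines. We write
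$$\Psi:=m\log\big(1+\sqrt{n/m}\big),\qquad\text{so that}\qquad (\log2)\min(m,\sqrt{mn})\le\Psi\le\sqrt{mn}.$$
Bernoulli's inequality gives $e^\Psi\ge1+\sqrt{mn}$, so $e^{C\Psi}$ absorbs constants and polynomial factors.

## 2 Problem Setup

Set $\Theta_\star=[A_1~\cdots~A_m]$ and $x_t=[h_t^\top~\cdots~h_{t-m+1}^\top]^\top$. Then (1.1) reads $h_t=\phi(\Theta_\star x_{t-1})+w_t$ for $t\ge1$. We observe $h_1,\dots,h_T$, and denote the rows of $\Theta_\star$ by $\theta_k^{\star\top}$.

### 2.1 Assumptions on the System and the Noise

**Assumption 1 (Increasing activation).** We have $\phi(0)=0$ and $0<\gamma\le\frac{\phi(a)-\phi(b)}{a-b}\le1$ for all $a\ne b$.

**Assumption 2 (Contraction).** All row and column sums of $\sum_i|A_i|$ are at most $\rho\in(0,1)$, where absolute values are entrywise.

**Assumption 3 (Bounded, exciting noise).** The noise is adapted to a filtration $(\mathcal F_t)$ and satisfies $\mathbb E[w_t\mid\mathcal F_{t-1}]=0$, $\|w_t\|_{\ell_\infty}\le\sigma$ and $\mathbb E[w_tw_t^\top\mid\mathcal F_{t-1}]\succeq\nu^2I$, with $\nu>0$.

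These assumptions give $\|h_t\|_{\ell_\infty}\le\beta:=\sigma/(1-\rho)$. The stacked state contracts by $\rho$ in $\ell_\infty$ every $m$ steps. It is therefore $(\sqrt{mn}/\rho,\rho^{1/m})$-stable in the sense of [1, Definition 2.1].

### 2.2 Estimation Machinery

We measure the error by $\operatorname{err}(\Theta)=\max_k\|\theta_k-\theta_k^\star\|_{\ell_1}$. Using Euclidean row norms changes it by a factor of at most $\sqrt{mn}$.

**Definition 2.1 (Sample complexity).** $T_\star(\varepsilon)$ is the least $T$ for which some estimator has error at most $\varepsilon$, with probability at least $3/4$, on every system obeying Assumptions 2 and 3.

Fix a 1-Lipschitz function $g:\mathbb R\to[\gamma,1]$. Starting from zero, we iterate
$$\theta_k\leftarrow\theta_k-\frac{\eta}{T}\sum_{t=1}^T\big(\phi(\theta_k^\top x_{t-1})-h_t[k]\big)\,g(\theta_k^\top x_{t-1})\,x_{t-1},\qquad\eta=\frac1{mn\beta^2}. \tag{2.1}$$
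If $|\phi''|\le1$, the choice $g=\phi'$ is gradient descent on the squared loss, as in [1]. The choice $g\equiv1$ is GLMtron [10].

For differentiable $\phi$, the one-point convexity constant of the population loss lies between $\gamma^2\lambda_{\min}$ and $\lambda_{\min}$, where $\lambda_{\min}$ is the least eigenvalue of $\mathbb E[x_tx_t^\top]$. The next two sections study this eigenvalue.

## 3 Excitation from Fresh Noise

Our first result does not use the state equation.

**Theorem 3.1 (Universal excitation).** Let $(h_t)$ be an adapted process in $\mathbb R^n$ with $\operatorname{Cov}(h_t\mid\mathcal F_{t-1})\succeq\nu^2I$ and $\mathbb E\|h_t\|_{\ell_2}^2\le\kappa^2\nu^2n$ for all $t\ge1$. Set $W=\lceil(2\kappa)^{C_0\Psi}\rceil$. Then, for every $T\ge W$,
$$\frac1T\sum_{t=m}^T\mathbb E[x_tx_t^\top]\succeq\frac{\nu^2}{W}I.$$

**Proof sketch:** Fresh noise bounds the geometric mean of the spectrum from below, and bounded energy bounds its arithmetic mean from above. Hence the spectrum is tiny on few frequencies. By the Remez inequality, a filter of length $m$ cannot concentrate too well on those frequencies. See §A.1.

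In two situations the bound is much better. Let $\mathcal A$ be the $m\times m$ block matrix whose $(i,j)$ block is $A_{j-i}$ for $j>i$ and zero otherwise. Under Assumption 2, Schur's test gives $\|\mathcal A\|\le\rho$.

**Lemma 3.2 (Linear systems and smooth noise).** Suppose Assumption 1 and one of the following hold.

- (a) $\phi$ is linear and Assumption 3 holds. In this case set $J=\nu^{-2}$.
- (b) Each $w_t$ is independent of $\mathcal F_{t-1}$, with a density $q$ that is Gaussian or is $C^1$ with compact support, and $\int\nabla q\nabla q^\top/q\preceq JI$.

Then $\mathbb E[x_tx_t^\top\mid\mathcal F_{t-m}]\succeq J^{-1}(1+\|\mathcal A\|)^{-2}I$ for all $t\ge m$.

Thus a hard example with i.i.d. noise needs both a nonlinear activation and an irregular noise law.

## 4 Hiding a Direction with Nonlinearity

**Definition 4.1 (Hidden direction).** A vector $v\in\mathbb R^{mn}$ is $\delta$-hidden if $\|v\|_{\ell_1}=1$ and $|v^\top x_t|\le\delta$ almost surely for all $t$. A neuron is *isolated* if it has no incoming or outgoing weights and $v$ vanishes on all its lags.

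**Theorem 4.2 (Exponentially hidden direction).** Suppose $\phi$ obeys Assumption 1 and is not linear, and fix $\rho\in(0,1)$. There are $\sigma_0\ge100\nu_0>0$, depending only on $\phi$ and $\rho$, with the following property. For all $n\ge5$ and $m\ge2$, some system obeys Assumption 2 with $\rho/2$, obeys Assumption 3 with $(\sigma_0,\nu_0)$, and has a $\delta$-hidden direction with
$$\delta=\nu_0e^{-c\Psi}.$$
Its last neuron is isolated. If $n\ge m$, the noise vectors are i.i.d. If $n\ge4m$, one may also take $\delta=\nu_0(5m/n)^{(m-1)/2}$.

**Proof sketch:** Write $\phi$ as a linear function plus a remainder $\psi$. For each level in some interval, there is a mean-zero two-point law on which $\psi$ equals that level. A neuron with such noise transmits an exact number through $\psi$, although its noise is uncorrelated with all other noise. In this way we embed a chain of moving averages in the state. A telescoping combination of them is exponentially small. See §A.3.

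A $\delta$-hidden direction gives $\lambda_{\min}\le mn\delta^2$. Theorem 3.1 is therefore sharp up to the constant in the exponent, once $m$ exceeds an absolute constant.

## 5 Main Results

### 5.1 Identification by Gradient Methods

**Theorem 5.1 (Upper bound).** Suppose Assumptions 1–3 hold and $T\ge e^{C\Psi}$. With probability at least $3/4$, all iterates of (2.1) satisfy
$$\operatorname{err}(\Theta^{(\tau)})\le\sqrt{mn}\,\big(1-e^{-C\Psi}\big)^\tau+e^{C\Psi}\sqrt{\frac{\log T}{T}}.$$
The factor $\log T$ is absent when $g\equiv1$. If Lemma 3.2 applies, every occurrence of $e^{C\Psi}$ can be replaced by a polynomial in $m,n,J$.

**Proof sketch:** Theorem 3.1, applied to consecutive blocks, bounds the empirical covariance from below. Each iteration then contracts the error, up to a martingale term. See §A.4.

### 5.2 Minimax Sample Complexity

**Theorem 5.2 (Dichotomy).** Suppose Assumption 1 holds, $n\ge5$, $m\ge2$ and $0<\varepsilon\le\rho/6$.

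- (a) If $\phi$ is linear, then $T_\star(\varepsilon)\le\varepsilon^{-2}(mn)^C$.
- (b) If $\phi$ is not linear, $\sigma\ge\sigma_0$ and $\nu\le\nu_0$, then
$$\varepsilon^{-2}\big(1+\sqrt{n/m}\big)^{cm}\le T_\star(\varepsilon)\le\varepsilon^{-2}\big(1+\sqrt{n/m}\big)^{Cm}.$$

The lower bound holds even if the noise law and all but one row of $\Theta_\star$ are known. For $n\ge m$, it holds with i.i.d. noise.

**Proof sketch:** Let the isolated neuron of Theorem 4.2 read the hidden direction. Its output changes too little to be detected. See §A.5.

For $n\ge4m$, the proof also gives $T_\star(\varepsilon)\ge\varepsilon^{-2}(n/5m)^{m-1}$. So even at fixed order, the power of $n$ grows linearly with the order. The theorem covers all nonlinear activations admitted in [1, Corollary 6.2]. It does not contradict the conditional results of [1]. It shows that their one-point convexity constant can be exponentially small for (1.1), and that no other algorithm avoids the cost.

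## 6 Applications

The noise in Theorem 4.2 has dependent coordinates. We now show that independent random signs, a standard excitation in system identification, cause nearly the same loss. Let $\phi(x)=\max(x,\gamma x)$ with $0<\gamma<1$, and consider
$$h_t=\phi(\Theta_\star x_{t-1})+z_t+w_t. \tag{6.1}$$
The observed excitations $z_t$ are uniform on $\{\pm1\}^n$, the noise vectors $w_t$ are $\mathcal N(0,\sigma^2I)$, and all are independent. In this section $C$ depends only on $\gamma$.

**Theorem 6.1 (Binary excitation).** Let $m\ge2$ and $C\log m\le n\le m$. There is a matrix $\Theta_\star$, with entries bounded by $m^C$, such that the following hold.

- (a) For arbitrary real inputs $u_t=z_t+w_t$, the state $h_t$ is an $m^C$-Lipschitz function of $u_t,\dots,u_{t-m+1}$. The stacked system is $(m^C,1-1/m)$-stable in the sense of [1].
- (b) For $\sigma=0$, there is a $\delta$-hidden direction, with the last neuron isolated and
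$$\delta=\exp\big(-c\sqrt{mn}/\log^{3/2}m\big).$$

**Proof sketch:** Two neurons with proportional weights reveal the input of one of them, up to a small error. A circuit of $O(\log m)$ noisy neurons rounds this error away exactly. We can then build the chain of Theorem 4.2 with integer filters. See Appendix B.

By Theorem 3.1 with $\kappa=m^C$, the exponent is optimal up to a factor $\log^{5/2}m$. For the same matrix and Gaussian excitation, Lemma 3.2 gives $\lambda_{\min}\ge m^{-C}$.

**Corollary 6.2 (Loss of noise sensitivity).** For $0<\varepsilon\le1$, there are two $(m^C,1-1/m)$-stable systems (6.1) with the following property. For every $\sigma>0$, an estimator with error at most $\varepsilon$ with probability $3/4$ on both needs
$$T\ge m^{-C}\varepsilon^{-2}\min(1,\sigma^2/\delta^2).$$
If the Gaussian noise acts on the last neuron only, it needs $T\ge\sigma^2/(9\varepsilon^2\delta^2)$.

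The error bounds in [1] have the form $\sigma\sqrt{S/T}$, up to logarithms. Taking $\sigma=\delta$ shows that any such bound for (6.1) must have $S\ge m^{-C}\delta^{-2}$.

## 7 Related Work

For $m=1$ and increasing activations, polynomial guarantees appear in [1, 2], and their dependence on mixing was improved in [3, 4]. At order one, fresh noise directly excites the whole regressor. Linear models of higher order are treated in [5, 6], and excitation of linearly parameterized analytic systems in [9]. For Bernoulli autoregressions of higher order, Pandit et al. [8] assume a lower bound on the spectral density and note that controlling it is difficult. We know of no earlier superpolynomial lower bound for (1.1) under Assumptions 1–3.

The closest hardness results have different causes. Jain et al. [3] prove an exponential lower bound for ReLU, using its flat half. Tsiamis and Pappas [7] prove one for underactuated linear systems, and show that directly excited linear systems are easy. Our assumptions exclude both mechanisms. Our two-point test along a poorly excited direction follows the pattern of [7]. Stacking (1.1) does produce a first-order system with degenerate noise, but Lemma 3.2(a) shows that this alone causes no hardness.

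Several tools are borrowed. For a stationary scalar signal, the scale $e^{\sqrt m}$ is classical in the theory of orthogonal polynomials under the Szegő condition [14]; see [15] for exponentially small Toeplitz eigenvalues. The filter in Lemma A.2(a) is Güntürk's, from sigma-delta quantization [12]. The counting argument in Lemma A.2(b) goes back to Bloch and Pólya [13]. Lemma 3.2(b) is a Cramér–Rao argument, and repeated folding is a standard device for ReLU networks [17]. Binary inputs are known to be insufficient for Volterra models [16], because $z^2=1$. In Theorem 6.1, by contrast, the regressors are only the lagged states.

## 8 Conclusions

Memory and nonlinearity each allow identification from polynomially many samples. Together they require $(1+\sqrt{n/m})^{\Theta(m)}$ samples in the worst case, even for contractive, fully excited systems. A polynomial extension of [1] to nonlinear autoregressions therefore needs a further hypothesis, such as bounded Fisher information of the noise.

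Our lower bounds concern parameter recovery, and do not preclude accurate prediction along the observed trajectory. For $n\ll m$, the exact exponent uses martingale noise, while the i.i.d. construction uses polynomially large weights and loses logarithms. The rate in that regime under both contraction and i.i.d. noise remains open.

## Appendix A: Proofs of the Main Results

### A.1 Proof of Theorem 3.1

We use the trigonometric Remez inequality.

**Lemma A.1 ([11, Theorem 5.1.2]).** Let $p$ be a real trigonometric polynomial of degree at most $m$, and let $0<s\le\pi/2$. If $|p|\le1$ on $[-\pi,\pi)$ outside a set of measure at most $s$, then $\max|p|\le e^{4ms}$.

Rescale so that $\nu=1$, and note that $\kappa\ge1$. Fix a Euclidean unit vector $v=(v_0,\dots,v_{m-1})$. Its blocks lie in a subspace of dimension $k=\min(m,n)$. After projecting onto that subspace, we may assume $h_t\in\mathbb R^k$, still with $\mathbb E\|h_t\|_{\ell_2}^2\le\kappa^2n$. Set
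$$H=k\log(1+\kappa^2n/k),\qquad\vartheta=\tfrac1{16}\sqrt{k/m}.$$

**• The spectrum is rarely small:** Let $\Sigma$ be the second moment matrix of $(h_1,\dots,h_T)$. Its successive Schur complements are the second moments of linear prediction errors, so each dominates $I$. Hence $\det\Sigma\ge1$.

For $0\le j<T$, put $\omega_j=2\pi j/T$, $\hat h_j=T^{-1/2}\sum_{t=1}^Th_te^{-\mathrm i\omega_jt}$ and $S_j=\mathbb E[\hat h_j\hat h_j^*]$. The $S_j$ are the diagonal blocks of a unitary conjugate of $\Sigma$. Thus $\sum_j\operatorname{tr}S_j\le\kappa^2nT$, and Fischer's inequality gives $\prod_j\det S_j\ge1$. Summing over all $kT$ eigenvalues $\lambda$ of these blocks and using concavity, we get
$$\sum_\lambda\max(0,-\log\lambda)\le\sum_\lambda\max(0,\log\lambda)\le\sum_\lambda\log(1+\lambda)\le TH.$$
Consequently $S_j\succeq e^{-H/\vartheta}I$ for all but at most $\vartheta T$ indices.

**• The filter is often large:** Let $V(\omega)=\sum_lv_le^{-\mathrm i\omega l}$ and $p=\|V\|_{\ell_2}^2$. This is a trigonometric polynomial of degree less than $m$ with mean one. Apply Lemma A.1 with $s=8\pi\vartheta$. Since $32\pi<101$, the set $\{p>e^{-101m\vartheta}\}$ must have measure greater than $8\pi\vartheta$. It consists of at most $m$ arcs. If $T\ge m/\vartheta$, it therefore contains at least $4\vartheta T-m\ge3\vartheta T$ of the frequencies $\omega_j$.

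**• Finalizing the proof:** Let $y_t=\sum_lv_l^\top h_{t-l}$, with time indices reduced modulo $T$ to $\{1,\dots,T\}$. At least $2\vartheta T$ frequencies satisfy both bounds above. Parseval's identity gives
$$\sum_{t=1}^T\mathbb Ey_t^2=\sum_j\mathbb E|V(\omega_j)^\top\hat h_j|^2\ge2T\lambda_0,\qquad\lambda_0:=\vartheta e^{-H/\vartheta-101m\vartheta}.$$
We have $y_t=v^\top x_t$ for $t\ge m$, and the other terms sum to at most $\kappa^2m^2n$. So $\sum_{t=m}^T\mathbb E(v^\top x_t)^2\ge T\lambda_0$ whenever $T\ge\kappa^2m^2n/\lambda_0$. This condition also implies $T\ge m/\vartheta$.

If $n\le m$, then $H/\vartheta=16\sqrt{mn}\log(1+\kappa^2)$ and $m\vartheta=\sqrt{mn}/16$. If $n\ge m$, then $\vartheta=1/16$ and $H\le2m\log\kappa+2\Psi$. In both cases $\kappa^2m^2n/\lambda_0\le(2\kappa)^{C_0\Psi}$. ∎

### A.2 Proof of Lemma 3.2

Condition on $\mathcal F_{t-m}$ and fix a Euclidean unit vector $v$. Write $x=x_t$, and stack the last $m$ noise vectors into $w$. Then $w=x-\phi(\mathcal Ax+b)$ for a fixed vector $b$.

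**(a)** Let $\phi(a)=\lambda a$. Up to an additive constant, $v^\top x=p^\top w$, where $(I-\lambda\mathcal A)^\top p=v$. Its variance is at least $\nu^2\|p\|_{\ell_2}^2\ge\nu^2(1+\|\mathcal A\|)^{-2}$.

**(b)** The vector $x$ has the locally Lipschitz density $f(x)=\prod_sq(w_s(x))$. Almost everywhere on $\{f>0\}$,
$$\frac{\partial_vf}{f}=\sum_sp_s^\top\nabla\log q(w_s),\qquad p=(I-D\mathcal A)v,$$
where $D$ is a diagonal matrix of slopes of $\phi$. The block $p_s$ depends only on states before time $s$, so the summands are martingale differences. Hence $\mathbb E(\partial_vf/f)^2\le J(1+\|\mathcal A\|)^2$. Integration by parts gives $\mathbb E[(v^\top x)\,\partial_vf/f]=-1$. The claim follows from the Cauchy–Schwarz inequality. ∎

### A.3 Proof of Theorem 4.2

We first state two lemmas on filters and one on the activation.

**Lemma A.2 (Filters with a multiple zero).** For every integer $r\ge2$, there is a polynomial $P$ with $P(0)=1$ that is divisible by $(1-L)^r$. It can be chosen to satisfy either of the following.

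- (a) $\deg P\le r^2$ and $\|P-1\|_{\ell_1}\le12$.
- (b) Its coefficients lie in $\{-1,0,1\}$ and $\deg P<D$, for any given integer $D\ge2$ with $r^2\log_2D<D$.

**Proof.** (a) For $0\le j<r$, let $t_j=1+j^2$ and $g_j=\prod_{i\ne j}t_i/(t_i-t_j)$. By Lagrange interpolation, $\sum_jg_jp(t_j)=p(0)$ whenever $\deg p<r$. So $P=1-\sum_jg_jL^{t_j}$ vanishes to order $r$ at $1$.

Put $G=\prod_{i\ge1}(1+i^{-2})=\sinh(\pi)/\pi$. Then $|g_0|\le G$, and for $j\ge1$,
$$|g_j|\le\frac{G}{1+j^2}\prod_{\substack{1\le i<r\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac{G}{1+j^2}\cdot\frac{2\,((r-1)!)^2}{(r-1-j)!\,(r-1+j)!}\le\frac{2G}{1+j^2}.$$
Summing gives $\sum_j|g_j|\le G\pi\coth\pi=\cosh\pi<12$.

(b) For $S\subseteq\{0,\dots,D-1\}$, the moment vector $(\sum_{t\in S}t^k)_{0\le k<r}$ takes at most $D^{r^2}<2^D$ values. So two distinct sets have equal moments. Subtract their generating polynomials and divide by the lowest nonzero term. ∎

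**Lemma A.3 (Window).** Let $P\ne0$ have degree at most $D$ and be divisible by $(1-L)^r$. For every $K\ge1$, there is $U\ne0$ with $\deg U\le15KD$ and
$$\|UP^K\|_{\ell_1}\le\big(e^{-r}\|P\|_{\ell_1}\big)^K\|U\|_{\ell_1}.$$

**Proof.** Write $P=(1-L)^rQ$. The coefficients of $(1-L)^{-r}$ up to degree $D-r$ sum to $\binom Dr$. Hence $\|Q\|_{\ell_1}\le(eD/r)^r\|P\|_{\ell_1}$. Take $\ell=1+\lfloor15D/r\rfloor$ and $U=(1+L+\dots+L^{\ell-1})^{rK}$. Then $\|U\|_{\ell_1}=\ell^{rK}$ and $UP^K=((1-L^\ell)^rQ)^K$. The bound follows from $2e/15<1/e$. ∎

**Lemma A.4 (Transmitting a number exactly).** Let $\phi$ be as in Theorem 4.2 and let $a=\rho/2$. There are $\lambda\in[0,1]$, $\mu\ne0$ and $\sigma_0\ge8|\mu|$ with the following property. For each $s\in[-1,1]$, there is a mean-zero law $\mathcal D_s$ on $[-\sigma_0,\sigma_0]$, with variance at least $\mu^2$, on whose support
$$\phi(aw)-\lambda aw=\mu(2+s).$$

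**Proof.** Since $\phi$ is not linear, there are $x_-<0<x_+$ with $\phi(x_-)/x_-\ne\phi(x_+)/x_+$. Let $\lambda$ be the slope of the chord between them, and let $\psi(x)=\phi(x)-\lambda x$. Then $\psi(0)=0$ and $\psi(x_-)=\psi(x_+)=:4\mu\ne0$.

By continuity, $\psi$ equals $\mu(2+s)$ at some $p_-\in(x_-,0)$ and some $p_+\in(0,x_+)$. Since $\psi$ is 1-Lipschitz, $|p_\pm|\ge|\mu|$ and $|x_\pm|\ge4|\mu|$. Let $\mathcal D_s$ be the mean-zero law on $\{p_-/a,p_+/a\}$. Its variance is $|p_-p_+|/a^2\ge\mu^2$. Finally, set $\sigma_0=\max|x_\pm|/a$. ∎

**• The system:** Set $\nu_0=|\mu|/13$. Fix $K\ge1$ and an even $b\ge2$ with $2bK\le n-1$. Fix also a polynomial $P$ with $P(0)=1$ and $\|P-1\|_{\ell_1}\le12$.

There are $K$ stages. Each has $b$ *targets* $i$ and $b$ *helpers* $i'$. Target $i$ has preactivation $a\,h_{t-1}[i']$, and all other weights are zero. Thus Assumption 2 holds with $\rho/2$.

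**• The noise:** Fix $\chi\in\{\pm1\}^b$ with zero sum. For each stage $j$ and time $t\ge1$, draw independent uniform signs $\xi_t^{(j)}\in\{\pm1\}$ and $\zeta_t^{(j)}\in\{\pm1\}^b$. The targets of stage $j$ receive the noise
$$\frac{\mu}{13}\Big[\Big(I-\frac{\chi\chi^\top}{b}\Big)\zeta_t^{(j)}+\frac{\xi_t^{(j)}}{\sqrt b}\chi\Big].$$
This vector has covariance $\nu_0^2I$ and entries bounded by $3\nu_0$. With $\xi^{(0)}=0$, define
$$f^{(j)}=(P-1)\xi^{(j)}-\sqrt b\,L\xi^{(j-1)},\qquad s_t^{(j)}=\frac{f^{(j)}_{t+1}}{13\sqrt b}\in[-1,1].$$
Note that $s_t^{(j)}$ depends only on signs up to time $t$. Given the signs, the helpers receive independent noise, with law $\mathcal D_{\chi_is_t^{(j)}}$ for helper $i'$ of stage $j$. The remaining neurons, including the last, receive independent noise with density
$$q(w)=\sigma_0^{-1}\cos^2\big(\pi w/(2\sigma_0)\big),\qquad|w|\le\sigma_0. \tag{A.1}$$
This density has variance greater than $\sigma_0^2/8$.

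The helper noise has mean zero given the signs. So the conditional covariance of $w_t$ is diagonal, with entries at least $\nu_0^2$, and Assumption 3 holds. If $P=1$, then $s_t^{(j)}$ depends only on the signs at time $t$, and the vectors $w_t$ are i.i.d.

**• The hidden direction:** Summing over the targets of stage $j$, define
$$e_t^{(j)}=\frac{13}{\mu\sqrt b}\sum_i\chi_i\big(h_t[i]-\lambda a\,h_{t-1}[i']\big).$$
For $t\ge2$, Lemma A.4 and $\sum_i\chi_i=0$ give $e_t^{(j)}=\xi_t^{(j)}+f_t^{(j)}$. This also holds for $t\le1$, when $h_{t-1}$ and $f_t^{(j)}$ vanish. Hence $e^{(j)}=P\xi^{(j)}-\sqrt b\,L\xi^{(j-1)}$. For any polynomial $U$, the following sum telescopes:
$$U\sum_{j=1}^K(\sqrt b\,L)^{K-j}P^{j-1}e^{(j)}=UP^K\xi^{(K)}. \tag{A.2}$$

Suppose the left side involves only lags below $m$, so that it equals $\tilde v^\top x_t$ for a fixed vector $\tilde v$. The targets of the first stage occur only in $e^{(1)}$, which gives $\|\tilde v\|_{\ell_1}\ge b^{K/2}\|U\|_{\ell_1}/\nu_0$. Thus $\tilde v/\|\tilde v\|_{\ell_1}$ is $\delta$-hidden with
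$$\delta=\nu_0\,b^{-K/2}\,\|UP^K\|_{\ell_1}/\|U\|_{\ell_1}.$$

**• The case $m\le144n$:** Take $P=U=1$ and
$$K=\min\big(m-1,\lfloor(n-1)/4\rfloor\big),\qquad b=2\lfloor(n-1)/(4K)\rfloor.$$
The largest lag is $K<m$. We have $K\ge cm$ and $b\ge\max(2,n/(5m))$, so $b^{-K/2}\le e^{-c\Psi}$. If $n\ge4m$, then $K=m-1$, which gives the last claim of the theorem.

**• The case $m>144n$:** Take $b=2$, $K=\lfloor(n-1)/4\rfloor\ge n/8$ and $r=\lfloor\sqrt{m/(16K)}\rfloor\ge6$. Choose $P$ from Lemma A.2(a), and $U$ from Lemma A.3 with $D=r^2$. The largest lag is at most $15KD+(K-1)D+1<m$. Moreover,
$$\delta/\nu_0\le(13e^{-r})^K\le e^{-Kr/2}\le e^{-c\sqrt{mn}}\le e^{-c\Psi}.\qquad∎$$

### A.4 Proof of Theorem 5.1

Let $R=\beta\sqrt{mn}$, so that $\|x_t\|_{\ell_2}\le R$ and $\eta=R^{-2}$. Take $W$ from Theorem 3.1 with $\kappa=\beta/\nu$.

**• Empirical covariance:** Let $N=\lfloor(T-1)/W\rfloor$, and let $Y_j=\sum_{t=jW+m}^{(j+1)W}x_tx_t^\top$ for $0\le j<N$. Theorem 3.1 applies to the $j$th block after conditioning on any event of positive probability in $\mathcal F_{jW}$. Hence $\mathbb E[Y_j\mid\mathcal F_{jW}]\succeq\nu^2I$. By orthogonality of martingale differences,
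$$\mathbb E\Big\|\sum_j\big(Y_j-\mathbb E[Y_j\mid\mathcal F_{jW}]\big)\Big\|_F^2\le NW^2R^4.$$
For $T\ge e^{C\Psi}$, we have $N\ge32W^2R^4/\nu^4$ and $N\ge T/(2W)$. By Chebyshev's inequality, with probability at least $7/8$,
$$\frac{\gamma^2}{T}\sum_{t=1}^Tx_{t-1}x_{t-1}^\top\succeq\alpha I,\qquad\alpha:=\frac{\gamma^2\nu^2}{4W}.$$

**• Gradient noise:** Define
$$\Xi_k(\theta)=\frac1T\sum_{t=1}^Tw_t[k]\,g(\theta^\top x_{t-1})\,x_{t-1}.$$
Let $E$ be the supremum of $\|\Xi_k(\theta)\|_{\ell_2}$ over all $k$ and all $\theta$ in the Euclidean unit ball around $\theta_k^\star$.

Each coordinate of $\Xi_k(\theta)$ is an average of martingale differences bounded by $\sigma\beta$, and $\Xi_k$ is $\sigma R^2$-Lipschitz. Apply Azuma's inequality on $1/T$-nets of size at most $(3T)^{mn}$. With probability at least $7/8$,
$$E\le C\sigma R\sqrt{mn\log(3T)/T}+\sigma R^2/T.$$
If $g\equiv1$, no net is needed, and Chebyshev's inequality gives $E\le\sigma R\sqrt{8n/T}$ with the same probability. In either case, $E\le\alpha$ once $T\ge e^{C\Psi}$.

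**• Convergence:** With $\Delta=\theta_k-\theta_k^\star$, one step of (2.1) is
$$\Delta\leftarrow(I-\eta M)\Delta+\eta\,\Xi_k(\theta_k).$$
Here $M=\frac1T\sum_td_tx_{t-1}x_{t-1}^\top$ for some weights $d_t\in[\gamma^2,1]$. Thus $\alpha I\preceq M\preceq R^2I$. By induction, the iterates stay in the unit ball around $\theta_k^\star$ and satisfy $\|\Delta^{(\tau)}\|_{\ell_2}\le(1-\eta\alpha)^\tau+E/\alpha$. Multiplying by $\sqrt{mn}$ gives the stated bound.

If Lemma 3.2 applies, repeat the proof with $W=m$ and with $1/(4J)$ in place of $\nu^2$. ∎

### A.5 Proof of Theorem 5.2

Both upper bounds follow from Theorem 5.1 with $g\equiv1$.

For the lower bound, take the system and the $\delta$-hidden direction $v$ from §A.3. Form a second system by replacing the last row with $3\varepsilon v^\top$. Since $3\varepsilon\le\rho/2$, both systems obey Assumptions 2 and 3. They are at distance $3\varepsilon$. So an estimator that succeeds on both forces the total variation distance between their trajectory laws to be at least $1/2$.

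The first $n-1$ neurons have the same law in both systems. Given their trajectories, the outputs of the last neuron are independent. They have density (A.1) in the first system, and shifts of that density by at most $3\varepsilon\delta$ in the second. For any shift $u$,
$$\int\big(\sqrt{q(w-u)}-\sqrt{q(w)}\big)^2dw\le u^2\int\big((\sqrt q)'\big)^2=\frac{\pi^2u^2}{4\sigma_0^2}.$$
This squared Hellinger distance is subadditive over products and dominates the squared total variation distance. Therefore
$$\frac14\le\frac{9\pi^2T\varepsilon^2\delta^2}{4\sigma_0^2}.$$
Since $\sigma_0\ge100\nu_0$, we obtain $T\ge\varepsilon^{-2}(\nu_0/\delta)^2$. Substituting $\delta$ completes the proof. ∎

## Appendix B: Proofs of Theorem 6.1 and Corollary 6.2

### B.1 Construction

Since $C\log m\le n\le m$, we may assume that $m$ is large. Set
$$B=\lceil2\log_2m\rceil,\qquad d=B+1,\qquad M=m^3.$$
We use only $n'=\min(n,\lfloor m/C_1\rfloor)$ neurons, where $C_1$ is a large absolute constant, and leave the rest isolated. Let
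$$K=\Big\lfloor\frac{n'-2}{7B}\Big\rfloor\asymp\frac n{\log m},\qquad D=\Big\lfloor\frac{m-1}{16dK}\Big\rfloor\asymp\frac mn,\qquad r=\Big\lceil\sqrt{D/\log_2D}\Big\rceil-1.$$
Choose $C_1$ so that $D$ is large enough for $r\ge2$ and $De^{-r}\le e^{-r/2}$. Take $P=1+LG(L)$ from Lemma A.2(b), and $U$ from Lemma A.3.

**• Signals and gates:** A *signal* is a fixed linear combination of present and past states. Sums and delays of signals are signals. Put $a=2/(1-\gamma)$ and $\lambda=(1+\gamma)/(1-\gamma)$, so that $\phi(ax)=\lambda x+|x|$.

Given a signal $p$, a *gate of gain* $k>0$ is a neuron $i$ with preactivation $akp_{t-1}$. Its output is the signal
$$h_t[i]/k-\lambda p_{t-1}=|p_{t-1}|+u_t[i]/k. \tag{B.1}$$
If gates $i$ and $i'$ have gains $1$ and $M$ and the same argument $p$, then
$$h_t[i]-h_t[i']/M=u_t[i]-u_t[i']/M. \tag{B.2}$$
Both identities hold for arbitrary real inputs. One neuron with zero row supplies the reference signal $s_t=h_t[1]=u_t[1]$. For the rest of this subsection, all inputs at times $t\ge1$ are signs.

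**• The stages:** Each of the $K$ stages has $2B$ gates of gain one, called *decoders* and indexed by $(l,\pm)$ for $1\le l\le B$. Each decoder has a twin of gain $M$. Their arguments are specified below.

Let $\xi_t^{(j)}$ be the sum of the inputs to the decoders of stage $j$, taken with the signs $\pm$. It is an even integer of size at most $2B$. The corresponding sum of the left sides of (B.2) is a signal $\tilde\xi^{(j)}$ within $2B/M$ of $\xi^{(j)}$. Its coefficients do not depend on the decoder arguments, so the construction is not circular.

With $\xi^{(0)}=\tilde\xi^{(0)}=0$, set
$$Y^{(j)}=G(L^d)\xi^{(j)}-\xi^{(j-1)}+s.$$
At times $t\ge1$, this is an odd integer of size at most $2BD+1<2^B$. Replacing $\xi$ by $\tilde\xi$ gives a signal $\tilde Y^{(j)}$ within $2BD/M$ of it.

**• Extracting the digits:** Write
$$x\odot y=\tfrac12\big(|x+y|-|x-y|\big)=\operatorname{sgn}(xy)\min(|x|,|y|).$$
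This operation is 1-Lipschitz for the $\ell_\infty$ norm. For an odd integer $Y$ with $|Y|<2^B$ and a sign $s$, define
$$X_1=Y,\qquad X_{l+1}=|X_l|-2^{B-l}|s|,\qquad y_0=s,\qquad y_l=y_{l-1}\odot X_l.$$
By induction, $X_l$ is odd with $|X_l|<2^{B-l+1}$ for $l\le B$, and $X_{B+1}=0$. With $\pi_l=\operatorname{sgn}(X_1\cdots X_l)$, it follows that
$$y_l=s\pi_l,\qquad Y=\sum_{l=1}^B2^{B-l}\pi_l.$$

Computing $y_1,\dots,y_B$ takes $3B$ absolute values and has depth $B$. Run this computation on $(\tilde Y^{(j)}_t,s_t)$ with gates of gain $M$, inserting delays to align the times. At time $t+B$ we obtain signals $\tilde y_l$ with
$$|\tilde y_l-y_l|\le(2BD+2B+2^B)/M\le1/2.$$

**• Exact rounding:** Give decoder $(l,\pm)$ the argument $2^{B-l}(\tilde y_l\pm s_t/2)$. Since $|\tilde y_l|\ge1/2$, we have exactly
$$|\tilde y_l+s_t/2|-|\tilde y_l-s_t/2|=\pi_l.$$
By (B.1), the signed sum of the decoder outputs at time $t+d$ is $Y_t^{(j)}+\xi^{(j)}_{t+d}$. This also holds for $t\le0$, because then $s_t=Y_t^{(j)}=0$ and the absolute values cancel in pairs. Subtracting $L^ds$ gives the signal
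$$e^{(j)}=P(L^d)\xi^{(j)}-L^d\xi^{(j-1)}. \tag{B.3}$$

The construction uses $7BK+1\le n-1$ neurons, so the last neuron can be left isolated. All signals above have lags at most $dD<m$. A gate turns a signal with coefficient $\ell_1$ norm $A$ into one with norm at most $\lambda A+1$. The depth is $O(\log m)$, and any path meets at most two of the factors $2^{B-l}$. Hence all weights are at most $m^C$.

### B.2 Proof of Theorem 6.1

**(a)** By (B.2), the signals $\tilde\xi^{(j)}$ and $s$ are linear functions of the current input, whatever real values the inputs take. Substitute (B.1) through the circuit. Since $|\cdot|$ and $\odot$ are 1-Lipschitz, every state is an $m^C$-Lipschitz function of the last $m$ inputs.

Any initial condition $x_0$ can be reached from rest in $m$ steps, using inputs of norm at most $m^C\|x_0\|_{\ell_2}$. Its effect on $x_t$ is therefore at most $m^C\|x_0\|_{\ell_2}$, and it vanishes for $t\ge2m$. This proves stability.

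**(b)** By (B.3), the same telescoping as in (A.2) gives
$$U(L^d)\sum_{j=1}^KL^{d(K-j)}P(L^d)^{j-1}e^{(j)}=U(L^d)P(L^d)^K\xi^{(K)}.$$
The left side has lags at most $16dKD<m$, so it equals $\tilde v^\top x_t$ for a fixed vector $\tilde v$. By Lemma A.3, its size is at most $2Be^{-Kr/2}\|U\|_{\ell_1}$.

To bound $\|\tilde v\|_{\ell_1}$ from below, evaluate this linear form on an artificial history. Set decoder $(1,+)$ of the first stage equal to a sign sequence $c_t$, its twin equal to $Mc_t$, and all other neurons to zero. Then $s$, every $\tilde\xi^{(j)}$ and every decoder argument vanish. So $e^{(1)}_t=c_t$, and $e^{(j)}=0$ for $j>1$.

A suitable choice of signs gives the value $\|U\|_{\ell_1}$. Hence $\|\tilde v\|_{\ell_1}\ge\|U\|_{\ell_1}/M$, and $v=\tilde v/\|\tilde v\|_{\ell_1}$ is $2BMe^{-Kr/2}$-hidden. Finally, $Kr\ge c\sqrt{mn}/\log^{3/2}m$, which absorbs the factor $2BM$. ∎

### B.3 Proof of Corollary 6.2

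Compare the system above with the one whose last row is $3\varepsilon v^\top$. The last neuron does not feed back, so the second system has the same stability bounds. By parts (a) and (b) of Theorem 6.1,
$$\mathbb E(v^\top x_t)^2\le2\delta^2+m^C\sigma^2.$$
If the Gaussian noise acts on the last neuron only, the bound is $\delta^2$.

The Kullback–Leibler divergence between the two laws of $(h_t,z_t)_{t\le T}$ is at most
$$\frac{9\varepsilon^2}{2\sigma^2}\sum_{t<T}\mathbb E(v^\top x_t)^2.$$
A successful estimator forces total variation distance at least $1/2$. By Pinsker's inequality, the divergence is then at least $1/2$. Rearranging proves both claims. ∎
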